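# How Many Units Violate Monotone Spillover? Finite-Sample Bounds from a Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests can reject the hypothesis that every unit in a network responds monotonically to $K$ ordered levels of treatment exposure. A rejection, however, certifies only one non-monotone unit. In this paper, we ask how many can be certified. We show that the sharp bound implied by the $K$ outcome distributions is given by a minimum cut, and that it can be $K-1$ times the best bound from any two levels. When exposures are exchangeable, we find the exact least favorable law of the empirical cut for every possible number of violators. For independent, equiprobable levels, this is the law of the last row of a random Robinson–Schensted–Knuth shape. For general designs, we give an explicit confidence bound that needs neither modules nor network splitting. Its error has the minimax order up to a factor $\log K$, whereas splitting the network evenly among adjacent contrasts loses a factor of order at least $\sqrt K/\log K$.

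**Keywords:** interference, monotone spillover, partial identification, randomization test, RSK correspondence

## 1 Introduction

When a treatment spills over through a network, a basic question is whether more exposure moves outcomes in one direction. Huang, Li and Toulis (2025) gave finite-sample tests of the hypothesis that every unit's control outcome is monotone across $K$ exposure levels. They test each adjacent contrast on its own sub-network and combine the $p$-values. In a policing experiment in Medellín, they reject the hypothesis that additional policing nearby never increases crime on a street.

However, a single street is enough to falsify that hypothesis, and a policy maker would want to know how many streets are involved. With two levels, this number can be bounded by the methods of Caughey et al. (2023) and Chen and Li (2024). With more levels, two-level answers do not combine well. Their sum may count a unit several times, and their maximum may miss almost all the violators.

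In this paper, we construct lower confidence bounds for the number of non-monotone units. The idea is to draw a staircase in the exposure–outcome plane that every monotone response must meet, and to find the staircase that carries the least data. We obtain four results.

1. The population version of this minimum cut gives the sharp bound implied by the marginal distributions (Theorem 1).
2. Under exchangeable exposures, the empirical cut has an exact, distribution-free least favorable law (Theorem 2). Exchangeability can be arranged in non-uniform Bernoulli designs.
3. Under a general design, the empirical cut recovers the sharp proportion of violators with error of order $\sqrt{KD/(n\pi)}$ (Theorem 3). Here $n$ is the number of focal units, $\pi$ is the smallest exposure probability, and $D$ measures dependence.
4. No method improves on this order by more than a factor $\log K$, even for the easier task of testing the monotone null (Theorem 4).

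Our work draws on several literatures. For $K=2$, the sharp bound is that of Makarov (1982), used for treatment effects by Fan and Park (2010). Kawakami and Tian (2025) bound the probability that $K$ potential outcomes follow a given ranking. They use adjacent pairs and note that their bounds are not sharp for $K>2$. Liu, Shaikh and Zhong (2026) test the monotone null without separate contrasts, and El Barmi and Mukerjee (2005) and Davidov and Herman (2010) study stochastic ordering of $K$ independent samples. These three papers concern the ordering itself rather than the number of exceptions to it. The connections among cuts, the Robinson–Schensted–Knuth (RSK) correspondence and random matrices are known (Greene, 1974; Baryshnikov, 2001; Johansson, 2001; Tracy and Widom, 2001; O'Connell, 2003). Our contribution there is to give these objects a causal meaning and to prove that their law is least favorable in a finite population.

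Section 2 defines the problem and Section 3 outlines the method. Sections 4 and 5 treat Bernoulli and general designs, Section 6 studies power, and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem Setup

A finite population receives a binary treatment vector $Z$ from a known design. Potential outcomes $Y_i(z)$ are fixed real numbers, and we observe $Y_i=Y_i(Z)$. We keep the exposure assumption of Huang et al. (2025).

**Assumption 1 (Exposure mapping).** There are known functions $w_i$ such that $Y_i(z)=y_i(z_i,w_i(z))$ for all $i$ and $z$.

The leading example of $w_i(z)$ is the number of treated neighbors of $i$. Fix $K\ge2$ exposure levels $\mathrm w_1<\dots<\mathrm w_K$ and a set of focal units, indexed by $[n]=\{1,\dots,n\}$. Write $y_i(k)=y_i(0,\mathrm w_k)$. We call the $n\times K$ array $(y_i(k))$ the *table*.

The *label* of unit $i$ is $W_i=k$ if $Z_i=0$ and $w_i(Z)=\mathrm w_k$, and $W_i=0$ if there is no such $k$. The analyst may also discard an observation by a rule that ignores outcomes, in which case its label is reset to $0$. Thus $Y_i=y_i(W_i)$ whenever $W_i\ne0$. Let
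$$\pi_{ik}=\mathbb P(W_i=k),\qquad \pi=\min_{i\in[n],\,k\in[K]}\pi_{ik}.$$
We assume $\pi>0$, except in Theorem 4. Outcomes may be tied, and no bound on them is assumed. Throughout, $\alpha,\beta\in(0,1)$.

### 2.1 The number of non-monotone units

Unit $i$ is *monotone* if $y_i(1)\ge\dots\ge y_i(K)$, and is a *violator* otherwise. Let $m$ be the number of monotone units and let $v=n-m$. On the focal units, the null hypothesis of Huang et al. (2025) is
$$H_0:\ v=0.$$
Our goal is a lower confidence bound for $v$.

A *rearrangement* of the table permutes each column separately, and so preserves the distribution functions $F_k(t)=n^{-1}\#\{i:y_i(k)\le t\}$. Let $m^*$ be the largest number of monotone rows in any rearrangement, and let $v^*=n-m^*$. Then $v^*$ is the sharp lower bound on $v$ given $F_1,\dots,F_K$, and we take it as our benchmark. See Chen, Roth and Spiess (2025) for the limits on learning more than the marginals reveal in a two-arm experiment.

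**Example 1 (Tipping points).** Suppose there are $K-1$ equally common types of street, and type $b$ has outcomes
$$y(k)=-b+\tfrac12\,\mathbb 1\{k>b\}.$$
Crime rises once exposure passes a tipping point, and quieter streets tip later. For any $k<k'$ and any $t$, at most one type contributes to $F_k(t)-F_{k'}(t)$. By formula (1) below with two levels, any pair of marginals certifies at most a fraction $1/(K-1)$ of the streets as violators. We will see that the $K$ marginals together certify all of them.

## 3 Overview of Main Method

The method has three steps.

> **Step 1.** Express $m^*$ as a minimum cut of the table.
>
> **Step 2.** Compute the same minimum from inverse-probability-weighted observations.
>
> **Step 3.** Bound how far this empirical minimum can fall below the number of monotone units.

**Step 1: Paths and cuts.** A *point* is a pair $(k,y)\in[K]\times\mathbb R$, and $k$ is its level. Write $(k,y)\prec(k',y')$ if $k<k'$ and $y\ge y'$. A *path* is a chain of $K$ points in this order, so each monotone unit gives a path.

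**Definition 1 (Cut).** For thresholds $\infty=t_0\ge t_1\ge\dots\ge t_K=-\infty$, the corresponding cut is
$$C_t=\{(k,y):t_k<y\le t_{k-1}\}.$$
For a finite family $S$ of points with nonnegative weights, repetitions allowed, $\Lambda(S)$ is the minimum over $t$ of the total weight of $S\cap C_t$.

**Lemma 1.** *$\Lambda(S)$ is the least weight of a subfamily of $S$ that meets every path in $S$. With unit weights, it is also the largest number of disjoint paths in $S$.*

Now list the points of $S$ by increasing outcome, breaking ties by decreasing level, and read off their levels. The chains of $S$ are the strictly decreasing subsequences of this word. Let $\lambda_1\ge\dots\ge\lambda_K\ge0$ be the row lengths of its RSK shape, and let $\lambda'_1\ge\lambda'_2\ge\cdots$ be the column lengths. Greene's (1974) theorem, which may be taken as the definition of the shape, says that $\lambda'_1+\dots+\lambda'_r$ is the largest number of points covered by $r$ disjoint chains. There are $r$ disjoint paths exactly when the first $r$ columns have length $K$. Hence $\Lambda(S)=\lambda_K$ for unit weights.

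**Theorem 1.** *Let $\mathcal P$ consist of the $nK$ points $(k,y_i(k))$ with unit weights, and let $\lambda$ be its shape.*

*(a) We have $m^*=\Lambda(\mathcal P)=\lambda_K$. Equivalently,*
$$\frac{v^*}{n}=\max_{t_1\ge\dots\ge t_{K-1}}\ \sum_{k=1}^{K-1}\{F_k(t_k)-F_{k+1}(t_k)\}.\tag{1}$$

*(b) Let $e_i$ be the fewest entries of row $i$ that must be changed to make it monotone. For each $j\in[K]$,*
$$\min_{\text{rearrangements}}\ \sum_{i=1}^n\min(e_i,j)=\sum_{k=K-j+1}^K(n-\lambda_k)_+.$$

The last row of the shape therefore determines how many units must violate monotonicity, and the rows above it determine how many entries must be involved. In Example 1, the thresholds $t_k=-k$ make each term of (1) equal to $1/(K-1)$, so $v^*=n$.

**Step 2: The empirical cut.** For each unit with $W_i\ne0$, give the point $(W_i,Y_i)$ weight $1/\pi_{iW_i}$. Our statistic is the minimum cut of these points:
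$$\widehat\Lambda=\min_t\sum_{i:W_i\ne0}\frac{\mathbb 1\{(W_i,Y_i)\in C_t\}}{\pi_{iW_i}}.\tag{2}$$
It can be computed in one pass. Sort the points by decreasing outcome, breaking ties by increasing level. Start from $f_0=\infty$ and $f_1=\dots=f_K=0$. On reading a point of level $k$ and weight $a$, update
$$f_k\leftarrow\min(f_k+a,\ f_{k-1}).\tag{3}$$
The final value of $f_K$ is $\widehat\Lambda$ (Appendix A.1).

**Step 3: Calibration.** The weight of each fixed cut is estimated without bias, but the minimum over cuts is biased downward. Section 4 calibrates this effect exactly, and Section 5 bounds it for general designs.

## 4 Methodology under Non-Uniform Bernoulli Design

Suppose that treatments are independent, with known and possibly unequal probabilities, and that $w_i$ depends only on the neighbors of $i$.

### 4.1 Preliminary concepts: Thinning and coupling

Choose focal units whose closed neighborhoods are disjoint. One eligible focal unit from each module in a module set of Huang et al. (2025) will do. Their labels are independent. Let $\pi_k=\min_i\pi_{ik}$, and keep an observation with $W_i=k$ with probability $\pi_k/\pi_{ik}$, independently across units. After this *thinning* the labels are i.i.d., and $\pi$ is unchanged. The next lemma and Theorem 2 use only that the labels are exchangeable, with $\mathbb P(W_i=k)=\pi_k$.

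With independent samples from stochastically ordered distributions, one could now compare with the case of equal distributions by a quantile coupling. In a finite population the samples are dependent, and the ranking of the units may change from level to level. The following lemma provides a substitute.

**Lemma 2 (Coupling).** *Suppose the labels are exchangeable. There is an ordering $\rho(1),\dots,\rho(m)$ of the monotone units, depending on the labels and the table, such that $U_a=W_{\rho(a)}$ satisfies:*

*(i) $(U_1,\dots,U_m)$ has the same law as $(W_1,\dots,W_m)$;*

*(ii) $Y_{\rho(a)}\ge Y_{\rho(b)}$ whenever $a<b$ and $1\le U_a<U_b$.*

### 4.2 An exact confidence bound

Let $W'$ be an independent copy of the label vector. For $0\le s\le n$, let $L_s$ be the minimum cut of the points
$$\{(W'_a,-a):a\le s,\ W'_a\ne0\},$$
where a point of level $k$ has weight $1/\pi_k$. The distribution function $G_s(x)=\mathbb P(L_s\le x)$ does not depend on any outcome.

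> **Algorithm 1. Lower confidence bound for $v$.**
>
> 1. Thin the labels as in Section 4.1, unless they are already exchangeable.
> 2. Compute $\widehat\Lambda$ by (3), with weights $1/\pi_k$.
> 3. For $s=0,\dots,n$, set $\mathrm{pval}_s=G_s(\widehat\Lambda)$.
> 4. Output $\widehat v=n-\max\{s:\mathrm{pval}_s>\alpha\}$.

**Theorem 2.** *Suppose the labels are exchangeable.*

*(a) Every table satisfies $\mathbb P(\widehat\Lambda\le x)\le G_m(x)$ for all $x$. For each $m\in\{0,\dots,n\}$, some table with $m$ monotone units attains equality for all $x$.*

*(b) Every table satisfies $\mathbb P(\widehat v\le v)\ge1-\alpha$, and $\mathrm{pval}_n$ is a valid $p$-value for $H_0$.*

*(c) If $\phi$ is non-increasing and $\mathbb P\{\phi(\widehat\Lambda)\le v\}\ge1-\alpha$ for every table, then $\phi(\widehat\Lambda)\le\widehat v$.*

Part (c) is optimality in the sense of Buehler (1957). When the levels are equiprobable, classical results on random words make the reference law explicit.

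**Proposition 1.** *Suppose the labels are i.i.d. with $\pi_1=\dots=\pi_K=\pi$. Writing $h_k=\lambda_k+K-k$ and $|\lambda|=\sum_k\lambda_k$,*
$$\mathbb P(\pi L_s=r)=\sum_{\substack{\lambda_1\ge\dots\ge\lambda_K=r\\ |\lambda|\le s}}\frac{s!\,\pi^{|\lambda|}(1-K\pi)^{s-|\lambda|}}{(s-|\lambda|)!}\cdot\frac{\prod_{j<k}(h_j-h_k)^2}{\prod_k h_k!\,(k-1)!}.$$
*For fixed $K$ and $\pi$, as $s\to\infty$,*
$$\sqrt{\pi/s}\,(L_s-s)\ \Rightarrow\ \mu_K+\sqrt{1/K-\pi}\;\zeta.$$
*Here $\mu_K$ is the smallest eigenvalue of $H-K^{-1}(\operatorname{tr}H)I$, where $H$ is a $K\times K$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}H^2/2}$, and $\zeta$ is an independent standard normal variable.*

**Remark 1 (Monte Carlo).** One pass of (3) over a simulated label vector gives all of $L_1,\dots,L_n$. Theorem 2(b) remains true if $G_s(x)$ is replaced by $(1+\#\{r:L_s^{(r)}\le x\})/(R+1)$, computed from $R$ independent simulations.

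**Remark 2 (Size of the violations).** Replacing $Y_i$ by $Y_i-cW_i$ gives a bound on the number of units with $\max_k\{y_i(k+1)-y_i(k)\}>c$. Changing the sign of the outcomes handles the increasing null.

**Remark 3 (Comparison with previous literature).** For $K=2$, the count in Remark 2 is the estimand of Caughey et al. (2023), who allow for the worst allocation of the violators to the two arms. Chen and Li (2024) reduce the resulting conservativeness by combining two prediction bounds or by adding a hypergeometric correction. Theorem 2 needs no correction, because the random allocation of the monotone units is already part of $G_s$.

## 5 Methodology under Arbitrary Designs

We now allow overlapping neighborhoods and unequal $\pi_{ik}$, and we discard nothing. Every unit that can attain the $K$ levels may be focal.

**Definition 2 (Dependence parameter).** The labels have dependence parameter $D\ge1$ if, for all nonnegative functions $g_1,\dots,g_n$,
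$$\mathbb E\prod_i g_i(W_i)\le\prod_i\{\mathbb E\,g_i(W_i)^D\}^{1/D}.\tag{4}$$

Every design has such a parameter, since $D=n$ works by Hölder's inequality. Useful values are available in the following cases.

- If the focal units can be divided into $D$ sets, each with independent labels, then (4) again follows from Hölder's inequality.
- Under a Bernoulli design in which each treatment enters at most $D$ labels, (4) is the inequality of Finner (1992). One may take $D$ to be the maximum degree plus one.
- If a fixed list of saturations is permuted uniformly among clusters, which are then randomized independently and contain at most $q$ focal units each, one may take $D=2q$ for within-cluster exposures. This follows from Hölder's inequality and the bound $\mathbb E\prod_c g_c(\sigma(c))\le\prod_c\{\mathbb E g_c(\sigma(c))^2\}^{1/2}$ for a uniform permutation $\sigma$ (Carlen, Lieb and Loss, 2006).

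> **Algorithm 2. Lower confidence bound for $v$ under a general design.**
>
> 1. Compute $\widehat\Lambda$ in (2) from all focal units.
> 2. Set $\kappa=\big(4\sqrt K+2\sqrt{\log(1/\alpha)}\big)\sqrt{D/\pi}$.
> 3. Output $\widetilde v=n-\widehat\Lambda-\kappa\sqrt n$.

**Theorem 3.** *Suppose the labels have dependence parameter $D$. For every table:*

*(a) $\mathbb P(\widehat\Lambda\ge m^*-\kappa\sqrt{m^*})\ge1-\alpha$. Hence $\mathbb P(\widetilde v\le v^*\le v)\ge1-\alpha$.*

*(b) With probability at least $1-\beta$,*
$$\frac{\widetilde v}{n}\ge\frac{v^*}{n}-\Big(4\sqrt K+2\sqrt{\log(1/\alpha)}+\beta^{-1/2}\Big)\sqrt{\frac{D}{n\pi}}.$$

*(c) If the labels are also exchangeable, then $\widehat v\ge\widetilde v$, so (b) holds for $\widehat v$ as well.*

Although (1) is a sum of $K-1$ contrasts with optimized thresholds, the error grows only as $\sqrt K$. The constant $4$ cannot be lowered below $2$. This follows from Proposition 1, since the smallest eigenvalue satisfies $\mu_K/\sqrt K\to-2$ in probability as $K\to\infty$.

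## 6 Power and Optimality

Rejecting $H_0$ when $\widetilde v>0$ gives a level-$\alpha$ test. To assess it, suppose the focal units form $Q=n/D$ groups of size $D$, with one common label in each group and independent labels across groups. Then (4) holds. This is the situation of disjoint uniform modules whose focal units are never treated, like the non-hotspot streets of Medellín. Let
$$\nu=\max_{k\in[K]}\ \mathbb E\,\#\{\text{groups with label }k\}.$$
A *test* is any possibly randomized function of $Z$, the labels, and the outcomes with nonzero label. Potential outcomes outside the table can be set to zero, so access to them would not help.

**Theorem 4.** *In this setting, let $0<\eta\le1/2$ and*
$$0<\varepsilon\le\min\Big\{1,\ \frac{\eta}{4\log_2K}\sqrt{\frac K\nu}\Big\}.$$
*For every level-$\alpha$ test of $H_0$, there is a table with $v=v^*\ge\varepsilon n/4$ at which the test rejects with probability at most $\alpha+\eta+e^{-\varepsilon Q/16}$.*

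Suppose that $\pi\le\pi_{ik}\le C\pi$ for a constant $C$. This holds, for instance, for the $K$ central exposure levels when each module has $K^2$ neighbors treated with probability $1/2$. Put
$$\delta=\sqrt{KD/(n\pi)},$$
and consider a sequence of designs with $\delta\to0$.

**Near-optimality.** By Theorem 3, our test detects a violating fraction $v^*/n$ that is a large multiple of $\delta$. Since $\nu\le C\pi Q$, Theorem 4 shows that no test uniformly detects a small multiple of $\delta/\log K$. Every lower confidence bound yields a test, so the error in Theorem 3(b) is minimax optimal up to a factor of order $\log K$.

**The cost of splitting.** Suppose instead that the modules are divided equally among the $K-1$ adjacent contrasts, and that part $k$ uses only its outcomes at levels $k$ and $k+1$. Then $\nu\le2C\pi Q/(K-1)$. Whatever the test statistics and the combination rule, Theorem 4 now applies with $\varepsilon$ of order $\min(1,\delta\sqrt K/\log K)$. If $K\to\infty$, choose
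$$\delta\ll\varepsilon\ll\min(1,\ \delta\sqrt K/\log K).$$
We may then let $\eta\to0$, and $\varepsilon Q\gg\sqrt{KQ/\pi}\to\infty$. Along the resulting alternatives, our test has power tending to one, while the split test has limiting power at most $\alpha$.

## 7 Concluding Remarks

A minimum cut turns the test of monotone spillover into a confidence bound on the number of units that violate it. Several questions remain. We have not closed the $\log K$ gap between Theorems 3 and 4, and the lower bound is proved for disjoint groups rather than for every network. The exact bound uses one focal unit per module and may lose data through thinning, while the general bound keeps all data but has conservative constants. An exact calibration for unequal exposure probabilities would be useful, as would a numerical comparison of the two algorithms.

# Supplementary Material

## A Proof of Results

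### A.1 Proof of Lemma 1 and of the recursion (3)

Every cut meets every path $y_1\ge\dots\ge y_K$. To see this, take the least $k$ with $y_k>t_k$, which exists because $t_K=-\infty$. Either $k=1$ or $y_k\le y_{k-1}\le t_{k-1}$, so $(k,y_k)\in C_t$.

Conversely, suppose $S'\subseteq S$ meets every path. Set $t_0=\infty$ and
$$t_k=\max\{y\le t_{k-1}:(k,y)\in S\setminus S'\},\qquad \max\emptyset=-\infty.$$
If $t_K>-\infty$, the points $(k,t_k)$ form a path in $S\setminus S'$, which is impossible. So $t$ defines a cut, and $S\cap C_t\subseteq S'$ by construction. This proves the first claim. The second is Menger's theorem for the directed graph that joins a point of level $k$ to a point of level $k+1$ whenever $\prec$ holds.

For (3), replace each outcome by minus its position in the sorted list. This preserves $\prec$, and hence $\Lambda$. A cut now divides the positions into $K$ consecutive, possibly empty, intervals. Let position $s$ have level $k_s$ and weight $a_s$. Let $f_k(s)$ be the least cost of dividing the first $s$ positions among levels $1,\dots,k$, with $f_0\equiv\infty$. Either the $k$th interval contains $s$ or it is empty, so
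$$f_k(s)=\min\big\{f_k(s-1)+a_s\mathbb 1\{k_s=k\},\ f_{k-1}(s)\big\}.$$
For $k\ne k_s$ this equals $f_k(s-1)$, because $f_k(s-1)\le f_{k-1}(s-1)\le f_{k-1}(s)$. This gives (3). ∎

### A.2 Proof of Theorem 1

A chain has at most one point at each level. Therefore any $r\le n$ disjoint chains of $\mathcal P$ can be placed in $r$ different rows of a rearrangement, with the other entries filled in arbitrarily.

For (a), it follows that $m^*$ is the largest number of disjoint paths, which is $\Lambda(\mathcal P)=\lambda_K$. Formula (1) follows from
$$\frac{|\mathcal P\cap C_t|}{n}=\sum_{k=1}^K\{F_k(t_{k-1})-F_k(t_k)\}=1-\sum_{k=1}^{K-1}\{F_k(t_k)-F_{k+1}(t_k)\}.$$

For (b), let $\ell_i=K-e_i$ be the length of the longest chain in row $i$. Then $j-\min(e_i,j)=(\ell_i-K+j)_+$. The rows for which this is positive supply disjoint chains, and conversely disjoint chains can be placed in separate rows. Greene's theorem thus gives
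$$\max_{\text{rearrangements}}\sum_i(\ell_i-K+j)_+=\max_{0\le r\le n}\sum_{a=1}^r(\lambda'_a-K+j)=\sum_{a=1}^n(\lambda'_a-K+j)_+.$$
The last sum counts the boxes of $\lambda$ in the first $n$ columns and in rows $K-j+1,\dots,K$. It equals $\sum_{k>K-j}\min(\lambda_k,n)$. Subtracting from $jn$ proves (b). ∎

### A.3 Proof of Lemma 2

We proceed in three steps.

*1. Construction.* Put the monotone units in seats $1,\dots,m$ in order of index. In round $0$, freeze the units with label $0$ in their seats. In round $k=1,\dots,K$:

- reseat the unfrozen units among the unfrozen seats in decreasing order of $y_i(k)$, breaking ties by index;
- then freeze the units with label $k$.

Let $\rho(a)$ be the final occupant of seat $a$. Seat $a$ is frozen in round $U_a$.

*2. The law of $U$.* The seating in round $k$ depends only on the table and on which units and seats were frozen earlier. The vector $U$ specifies which seats are frozen in each round. We can therefore replay the construction from $U$ and recover every unit's label. So the map from the labels of the monotone units to $U$ is injective.

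The map also preserves the number of occurrences of each label. It is thus a bijection on each set of vectors with given label counts. An exchangeable law is uniform on each such set, which proves (i).

*3. The order.* For $1\le k\le U_b$, let $x_b(k)$ be the value $y_i(k)$ of the unit placed in seat $b$ in round $k$. Suppose $k<U_b$, and let $b$ be the $r$th seat still unfrozen after round $k$. The units still unfrozen at that time sit in decreasing order of $y_i(k)$. So $x_b(k)$ is the $r$th largest $y_i(k)$ among them, and $x_b(k+1)$ is the $r$th largest $y_i(k+1)$ among the same units. These units are monotone, so $x_b(k+1)\le x_b(k)$.

If $a<b$ and $1\le U_a<U_b$, both seats take part in round $U_a$. Hence
$$Y_{\rho(a)}=x_a(U_a)\ge x_b(U_a)\ge x_b(U_b)=Y_{\rho(b)},$$
which proves (ii). ∎

### A.4 Proof of Theorem 2 and Proposition 1

*1. Stochastic domination.* Let $L$ be the minimum cut of the points $(U_a,-a)$ with $U_a\ne0$, weighted by $1/\pi_{U_a}$. By Lemma 2(i), $L$ has distribution function $G_m$. By Lemma 2(ii), the injection $(U_a,-a)\mapsto(U_a,Y_{\rho(a)})$ into the observed points sends paths to paths, and it preserves weights. If a subfamily meets every observed path, its preimage therefore meets every path of the first family. Lemma 1 gives $\widehat\Lambda\ge L$.

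*2. Equality.* For $i\le m$, let $y_i(k)=-i$ for all $k$. For $i>m$, let $y_i(1)=-n-1$ and $y_i(k)=0$ for $k\ge2$. This table has exactly $m$ monotone units. No path starts at $-n-1$, since all level-2 values are larger. No path contains the value $0$, since all level-1 values are smaller. So the points of the violators lie on no path, and by Lemma 1 they can be deleted without changing $\widehat\Lambda$. Thus $\widehat\Lambda$ has the law of $L_m$, which completes (a).

*3. Validity.* If $\widehat v>v$, then $G_m(\widehat\Lambda)\le\alpha$, and so $G_m(L)\le\alpha$. This event has probability at most $\alpha$. The case $m=n$ gives the validity of $\mathrm{pval}_n$. The same argument proves Remark 1, because $L,L_m^{(1)},\dots,L_m^{(R)}$ are i.i.d.

*4. Optimality.* Fix $x$ and let $s$ be the largest index with $G_s(x)>\alpha$. Suppose $\phi(x)>n-s$. Under the table of step 2 with $m=s$, we have $\phi(\widehat\Lambda)>v$ whenever $\widehat\Lambda\le x$. This has probability $G_s(x)>\alpha$, a contradiction. This proves (c).

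*5. Proposition 1.* The nonzero labels among $W'_1,\dots,W'_s$ form a uniform word on $[K]$ whose length $T$ is $\mathrm{Bin}(s,K\pi)$. The variable $\pi L_s$ is the last row of the shape of the reversed word. By the RSK bijection and the standard product formulas for tableaux (Stanley, 1999, Chapter 7), the number of words of length $T$ with shape $\lambda$ is
$$T!\,\frac{\prod_{j<k}(h_j-h_k)^2}{\prod_k h_k!\,(k-1)!}.$$
Multiplying by $\binom sT\pi^T(1-K\pi)^{s-T}$ gives the first formula.

For uniform words of deterministic length $T\to\infty$, we have $(\lambda_K-T/K)/\sqrt{T/K}\Rightarrow\mu_K$ (Johansson, 2001). Apply this conditionally on $T$. Since $(T/K-s\pi)/\sqrt{s\pi}\Rightarrow N(0,1/K-\pi)$, the second formula follows. ∎

### A.5 Proof of Theorem 3

Write $\xi_{ik}=\mathbb 1\{W_i=k\}/\pi_{ik}$. We proceed in four steps.

*1. A fixed set of entries.* For $c\in[0,1]^{n\times K}$, let $X(c)=\sum_{i,k}c_{ik}(1-\xi_{ik})$ and $|c|=\sum_{i,k}c_{ik}$. We claim that, for $u>0$,
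$$\operatorname{Var}X(c)\le D|c|/\pi,\qquad \mathbb P\big\{X(c)>\sqrt{2D|c|u/\pi}\big\}\le e^{-u}.\tag{5}$$
Let $V_i=\sum_kc_{ik}\xi_{ik}\ge0$ and $a_i=\mathbb EV_i=\sum_kc_{ik}$. At most one $\xi_{ik}$ is nonzero for each $i$, so $\mathbb EV_i^2\le a_i/\pi$. By (4),
$$\mathbb Ee^{\theta X(c)}\le\prod_i\big\{\mathbb Ee^{D\theta(a_i-V_i)}\big\}^{1/D}.$$
Comparing second-order terms at $\theta=0$ gives the variance bound. For $\theta\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ bounds the right side by $\exp\{\theta^2D|c|/(2\pi)\}$. Chernoff's method gives the tail bound.

*2. Reduction to staircases.* Part (a) is trivial if $m^*=0$, so assume $m^*\ge1$. Fix $m^*$ disjoint paths in $\mathcal P$. Let $x_r(k)$ be the $r$th largest of their level-$k$ values, and let $\sigma_k(r)$ be the unit to which that entry belongs. Each $\sigma_k$ is injective, and $x_r(k)$ is non-increasing in both $r$ and $k$.

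Given a cut $C_t$, set $s_0=0$ and
$$s_k=\max\{r:x_r(j)>t_j\text{ for some }j\le k\},\qquad\max\emptyset=0.$$
Then $s_0\le s_1\le\dots\le s_K=m^*$. If $s_{k-1}<r\le s_k$, then $x_r(k)\ge x_{s_k}(k)>t_k$. If also $k>1$, then $x_r(k)\le x_r(k-1)\le t_{k-1}$. Hence $(k,x_r(k))\in C_t$.

For a finite union of intervals $A\subseteq(0,m^*]\times[K]$, let $|A|$ be its total length and put
$$X(A)=\sum_k\int_{\{x:(x,k)\in A\}}\big(1-\xi_{\sigma_k(\lceil x\rceil),k}\big)\,dx.$$
This is of the form $X(c)$ with $|c|=|A|$. It is additive in $A$, and $|X(A)|\le|A|/\pi$. With $A_s=\bigcup_k(s_{k-1},s_k]\times\{k\}$, we have shown that
$$\widehat\Lambda\ge m^*-\max_sX(A_s),\tag{6}$$
where $s$ ranges over the integer sequences $0=s_0\le\dots\le s_K=m^*$.

*3. Chaining.* For $j\ge1$, divide $(0,m^*]$ into $B_j=100^jK$ equal half-open cells, and assign $0$ to the first cell. Obtain $A_s^j$ from $A_s$ by deleting everything above a cell that contains one of $s_1,\dots,s_{K-1}$. Set $A_s^0=\emptyset$. The grids are nested, so
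$$A_s^{j-1}\subseteq A_s^j,\qquad |A_s\setminus A_s^{j-1}|\le100^{-(j-1)}m^*.$$
Consequently $X(A_s)=\sum_{j\ge1}X(A_s^j\setminus A_s^{j-1})$.

The non-decreasing list of grid-$j$ cells containing $s_1,\dots,s_{K-1}$ determines both $A_s^j$ and $A_s^{j-1}$. The number of such lists is at most
$$\binom{B_j+K-2}{K-1}\le\frac K{B_j}\binom{B_j+K}{K}\le100^{-j}\{e(100^j+1)\}^K\le100^{-j}e^{5.62jK}.$$
Apply (5) to each possible set $A_s^j\setminus A_s^{j-1}$, with $u_j=5.62jK+\log(1/\alpha)$. Outside an event of probability at most $\alpha\sum_j100^{-j}<\alpha$, every $s$ satisfies
$$X(A_s)\le\sqrt{\frac{Dm^*}{\pi}}\sum_{j\ge1}10^{-(j-1)}\Big(\sqrt{11.24jK}+\sqrt{2\log(1/\alpha)}\Big)\le\kappa\sqrt{m^*}.$$
The last step uses $\sum_j10^{-(j-1)}\sqrt j<1.17$, together with $1.17\sqrt{11.24}<4$ and $10\sqrt2/9<2$. With (6), this proves (a).

*4. Parts (b) and (c).* Let $c$ indicate the entries of the table that lie in a minimum cut of $\mathcal P$. Then $|c|=m^*$ and $\widehat\Lambda\le m^*-X(c)$. By (5) and Chebyshev's inequality, $\widehat\Lambda\le m^*+\sqrt{Dn/(\pi\beta)}$ with probability at least $1-\beta$. This gives (b).

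For (c), note that (4) passes to subsets of units. Applying (a) to the first $s$ units with $y_i(k)=-i$ gives $\mathbb P(L_s<s-\kappa\sqrt s)\le\alpha$. Thus $G_s(\widehat\Lambda)\le\alpha$ whenever $s>\widehat\Lambda+\kappa\sqrt n$, and so $\widehat v\ge\widetilde v$. ∎

### A.6 Proof of Theorem 4

We hide the violations along a random staircase that is hard to predict. Such paths were introduced by Benjamini, Pemantle and Peres (1998). Ours is a variant of the multiscale construction of Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for lower bounds in a Gaussian detection problem.

*1. The staircase.* Let $J\ge0$ be the largest integer with $2^J(J+1)\le K-1$, and let $B=2^J$. Then $2B(J+2)\ge K$ and $J+1\le\log_2K$, so
$$\frac B{J+1}\ge\frac K{4(\log_2K)^2}.\tag{7}$$
With independent fair bits $\omega_{jr}\in\{0,1\}$, define
$$\gamma(b)=1+b+\sum_{j=0}^{J-1}2^j\sum_{r=0}^{\lfloor b/2^j\rfloor}\omega_{jr},\qquad b=0,\dots,B-1.$$
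This sequence is strictly increasing. Each $j$ contributes at most $B$, so $1\le\gamma(b)\le B(J+1)\le K-1$.

Given all bits other than the $\omega_{j0}$, the variable $\gamma(b)$ is uniform on $B$ values. Next let $b'<b$, with $2^l\le b-b'<2^{l+1}$. The bits $\omega_{j,\lfloor b/2^j\rfloor}$ for $j\le l$ do not enter $\gamma(0),\dots,\gamma(b')$. Given all the other bits, $\gamma(b)$ is uniform on $2^{l+1}$ values. Therefore, for every $k$,
$$\mathbb P\{\gamma(b)=k\}\le\frac1B,\qquad \mathbb P\{\gamma(b)=k\mid\gamma(0),\dots,\gamma(b')\}\le\frac1{b-b'}.\tag{8}$$

*2. Two priors on tables.* All units in a group share one row. Under the null prior, each group independently draws $b$ uniformly from $\{0,\dots,B\}$ and receives the constant row $-b$. Under the alternative prior, we also draw $\gamma$, and each group with $b<B$ is independently *dented* with probability $\varepsilon$. This means that its entry at level $\gamma(b)$ is lowered to $-b-1$.

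Consider the cut with $t_k=\tfrac12-\#\{b<B:\gamma(b)\le k\}$ for $1\le k<K$. Among the points with values in $\{0,-1,\dots,-B\}$, it contains exactly $(K,-B)$ and the points $(\gamma(b),-b)$ for $b<B$. It meets each constant row once and misses each dented row. By Theorem 1, $m^*$ is at most the number of constant rows. Hence $v=v^*$, and both equal the number of dented units.

The number of dented groups is binomial with mean at least $\varepsilon Q/2$. Chernoff's bound gives
$$\mathbb P(v^*<\varepsilon n/4)\le e^{-\varepsilon Q/16}.\tag{9}$$

*3. The likelihood ratio.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under the two priors, and let $\mathrm{LR}_\gamma$ be the likelihood ratio given $\gamma$. The assignment and the labels have the same law under both. Given these and $\gamma$, the groups are independent. A group with label $k\ne0$ shows the value $-b$ with probability $1/(B+1)$ under the null prior, and with probability
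$$\frac{1+\varepsilon\Delta_\gamma(k,b)}{B+1}$$
under the alternative. Here $\Delta_\gamma(\gamma(b),b)=-1$ and $\Delta_\gamma(\gamma(b),b+1)=1$ for $b<B$, and all other values are zero.

Let $\gamma'$ be an independent copy of $\gamma$, and let $I=\#\{b<B:\gamma(b)=\gamma'(b)\}$. The sum $\Gamma_k=\sum_b\Delta_\gamma(k,b)\Delta_{\gamma'}(k,b)$ equals $2$ if $\gamma(b)=\gamma'(b)=k$ for some $b$, and is nonpositive otherwise. Writing $W_g$ for the label of group $g$, independence gives
$$\mathbb E_0[\mathrm{LR}_\gamma\mathrm{LR}_{\gamma'}]=\prod_{g=1}^Q\Big\{1+\frac{\varepsilon^2}{B+1}\sum_k\mathbb P(W_g=k)\Gamma_k\Big\}\le e^{aI},\qquad a=\frac{2\nu\varepsilon^2}{B+1}.$$
Here we used $1+x\le e^x$ and the fact that each factor is nonnegative. By (7) and the bound on $\varepsilon$, we have $a\le\eta^2/\{2(J+1)\}$. Hence $\theta=e^a-1\le\eta^2/(J+1)$.

*4. The second moment.* By (8), the probability that $\gamma$ and $\gamma'$ agree at $b_1<\dots<b_r$ is at most $B^{-1}\prod_{l<r}(b_{l+1}-b_l)^{-1}$. Since $\sum_{u=1}^{B-1}1/u\le J$, summing over these tuples gives $\mathbb E\binom Ir\le J^{r-1}$ for $r\ge1$, with $0^0=1$. Therefore
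$$\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le\mathbb E(1+\theta)^I-1\le\sum_{r\ge1}\theta^rJ^{r-1}=\frac{\theta}{1-\theta J}\le4\eta^2.$$
The total variation distance between $\mathbb P_1$ and $\mathbb P_0$ is thus at most $\eta$.

Every table drawn from the null prior satisfies $H_0$, so a level-$\alpha$ test rejects with probability at most $\alpha+\eta$ under $\mathbb P_1$. By (9), conditioning the alternative prior on $v^*\ge\varepsilon n/4$ changes this probability by at most $e^{-\varepsilon Q/16}$. Some table in the support of the conditioned prior has rejection probability no larger than the average, which proves the theorem. ∎
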